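\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}\def\g{\mathbf{g}}
\def\h{\mathbf{h}}\def\e{\mathbf{e}}\def\w{\mathbf{w}}\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}\def\bc{\mathbf{c}}\def\bt{\boldsymbol{\theta}}
\def\X{\mathcal{X}}\def\F{\mathcal{F}}\def\R{\mathbb{R}}\def\B{\mathbb{B}}\def\E{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Universal Online Convex Optimization\\ Must See $\Theta(\sqrt T)$ of Its Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

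\begin{abstract}
Universal algorithms for online convex optimization attain $O(\sqrt T)$ regret for convex functions and $O(\log T)$ regret for strongly convex functions without being told the type. \citet{Y24} achieve this with one projection per round, and their update uses all $T$ projected points. We determine how many of these points a learner has to see. In our model the environment projects each proposal onto an unknown domain and returns the gradient there, and the learner sees the projected point only on request. A learner that knows the curvature needs no requests for convex functions and $O(\log T)$ for strongly convex functions. We prove that in high dimension a universal learner needs $\Theta(\sqrt T)$. Below a small multiple of $\sqrt T$ requests, every randomized learner with $O(\sqrt T)$ convex regret suffers $\Omega(\sqrt T)$ regret on strongly convex functions, even against an oblivious adversary. Conversely, a deterministic algorithm attains both optimal rates in every dimension with $O(\sqrt T)$ requests. Even a learner that must adapt only between the moduli $1$ and $1/\log^2T$ needs $\Omega(\sqrt{T/\log T})$ requests.
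\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a decision $\x_t$ from a convex domain $\X\subseteq\R^d$ is played in each of $T$ rounds. It is charged $f_t(\x_t)$ for a convex function $f_t$, and the gradient at $\x_t$ is revealed. Performance is measured by the \emph{regret}
\[
\textsc{Reg}_T=\sum_{t=1}^T f_t(\x_t)-\min_{\x\in\X}\sum_{t=1}^T f_t(\x).
\]

The optimal regret has order $\sqrt T$ for convex functions \citep{Z03} and $\frac1\lambda\log T$ for $\lambda$-strongly convex functions \citep{H07}. \emph{Universal} algorithms attain both rates without knowing the type or the modulus. The ensembles of \citet{W19} and \citet{Z22} project $O(\log T)$ points onto $\X$ per round, and \citet{Y24} reduce this number to one. Since every decision has to be feasible, one projection per round looks like a natural limit.

This projection has two jobs, however. It turns a proposal $\y_t$ into a feasible decision $\x_t=\Pi_\X[\y_t]$, and it tells the learner where the proposal landed. The second job is central to \citet{Y24}, whose main device is an expert-loss centered at $\x_t$ rather than $\y_t$. Lazy gradient descent, by contrast, attains $O(\sqrt T)$ regret without ever looking at $\x_t$. The two jobs come apart when feasibility is enforced downstream of the learner, for instance by a safety filter that belongs to the environment \citep{M25}. We say that the learner \emph{reads} $\x_t$ when it obtains this point, and ask: \emph{how many reads does universality require?}

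In this paper, we show that the answer is $\Theta(\sqrt T)$ for dimension-free guarantees. A learner with $O(\sqrt T)$ convex regret and a sufficiently small multiple of $\sqrt T$ reads has $\Omega(\sqrt T)$ regret on $1$-strongly convex functions, which is no better than it could do with no reads. With a sufficiently large multiple of $\sqrt T$ reads, both optimal rates are attainable. The two thresholds differ only by a constant factor.

We further show that this cost comes from adaptation. When $\lambda$ is known, $O(\log T)$ reads suffice, while uncertainty of a factor $\log^2T$ in $\lambda$ already forces $\Omega(\sqrt{T/\log T})$ reads. To our knowledge, this is the first separation between universal and tuned algorithms in the information they need about the domain. Table~\ref{tab} collects the results. All counts refer to the projected points that the learner uses. The environment still projects every proposal.

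\begin{table}[t]
\centering\small
\caption{Regret and the total number of projected points used by the learner. The strongly convex column has constant modulus, and $c_0>0$ depends only on the constant in the convex bound.}\label{tab}
\begin{tabular}{llccc}
\toprule
Curvature & Method & Convex & Strongly convex & Points used\\
\midrule
known & \citet{Z03}, lazy version & $O(\sqrt T)$ & -- & $0$\\
 & Proposition~\ref{prop}(b) & -- & $O(\log T)$ & $O(\log T)$\\
\midrule
unknown & \citet{W19,Z22} & $O(\sqrt T)$ & $O(\log T)$ & $O(T\log T)$\\
 & \citet{Y24} & $O(\sqrt T)$ & $O(\log T)$ & $T$\\
 & Theorem~\ref{thm:up} & $O(\sqrt T)$ & $O(\log T)$ & $O(\sqrt T)$\\
 & Theorem~\ref{thm:low}, every learner & if $O(\sqrt T)$ & then $\Omega(\sqrt T)$ & if $\le c_0\sqrt T$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.} Section~\ref{sec:pre} defines the model and discusses earlier work. Section~\ref{sec:idea} explains the obstacles and states two key lemmas. Section~\ref{sec:res} gives the results, Section~\ref{sec:ana} proves them, and Section~\ref{sec:con} lists what remains open. Two shorter proofs are in the appendix.

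\section{Preliminaries and Related Works}\label{sec:pre}

\subsection{Preliminaries}
Norms are Euclidean, $\B$ is the closed unit ball, and $\ln_+=\max\{\ln,0\}$. The symbol $\lesssim$ hides absolute constants. By rescaling, we set the usual diameter and gradient bounds to one.

\begin{ass}[bounded domain]\label{a1}
The domain $\X\subseteq\R^d$ is closed and convex, contains $\mathbf 0$, and has diameter at most $1$.
\end{ass}
\begin{ass}[bounded gradients]\label{a2}
Each $f_t$ is convex and comes with a fixed subgradient map $\nabla f_t$ whose norm is at most $1$ on $\X$.
\end{ass}

An \emph{instance} is a tuple $(\X,f_1,\dots,f_T)$ satisfying both assumptions. It is \emph{$\lambda$-strongly convex} if $f_t(\bu)\ge f_t(\x)+\ip{\nabla f_t(\x)}{\bu-\x}+\frac\lambda2\|\bu-\x\|^2$ for all $t$ and all $\x,\bu\in\X$.

\begin{definition}[OCO with reads]
The learner knows $d$ and $T$, but not the instance. In round $t$ it proposes any $\y_t\in\R^d$. The decision $\x_t=\Pi_\X[\y_t]$ is played, and the learner receives $\g_t=\nabla f_t(\x_t)$. The learner may then request a \emph{read}, which returns $\x_t$. Regret is measured at the decisions $\x_t$.
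\end{definition}

Our lower bounds use instances fixed in advance. Our upper bounds also allow $f_t$ to depend on $\y_1,\dots,\y_t$.

\subsection{Universal Algorithms}
MetaGrad \citep{vEK16} adapts to convex and exp-concave functions by aggregating experts with different learning rates. \citet{W19} add the dimension-free rate for strongly convex functions, and \citet{Z22} allow arbitrary experts. \citet[Section~6]{CO18} obtain $O(\log^2T)$ strongly convex regret by centering a comparator-adaptive learner at an average of past decisions. We borrow this recentering idea. Recently, \citet{A26} and \citet{Y26} removed the grid of experts, the latter for all three function types. All these methods use the decision $\x_t$ in every round.

\subsection{Projection-efficient Algorithms}
\citet{CO18} and \citet{C20} move a constrained problem to a simpler domain through a surrogate loss built from $\y_t-\x_t$. \citet{MKE19} use such a loss to run MetaGrad with one projection per round. \citet{Y24}, the work closest to ours, extend this to the optimal strongly convex rate. Their algorithm runs in our model with $T$ reads.

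Recent lower bounds for linear optimization oracles \citep{Ag26,S26,WGKT26} concern learners that are themselves responsible for feasibility. That burden is absent here. \citet{WGKT26} use a small ball as a decoy, and a small ball has a similar role in our construction. Work on unknown constraints, such as \citet{SY24}, supplies constraint feedback in every round.

\section{Technical Challenge and Our Key Ideas}\label{sec:idea}
Apart from its two lemmas, this section is informal.

\subsection{Technical Challenge}
A lower bound cannot rest on a single function class, because each of the two classes can be handled with $O(\log T)$ reads. It must play the classes against each other. It must also prevent early reads from helping later, and prevent the gradients of a strongly convex function from revealing $\x_t$.

For the upper bound, the obvious approach is to freeze the decision for $B$ rounds and run a universal algorithm on the batches. This gives regret $O(\sqrt{BT})$ and $O(B\log T)$, so both rates are lost at $B=\sqrt T$. The learner has to keep moving between reads.

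\subsection{Key Ideas}
\paragraph{Lower Bound.} Let $R$ be the learner's convex regret. We split time into stages of length $n=\Theta(R)$. In each stage the gradients drift weakly along a fresh direction. The domain might have a long spike in that direction, so the learner must follow the drift. It might instead have a short slanted spike, which deflects the decision sideways by $\Theta(n^{-1/2})$. Under a quadratic loss the deflection costs $\Theta(1/n)$ per round, and gradient noise conceals it for $n$ rounds. Thus a stage without a read costs a constant, and there are $\Theta(T/R)$ stages.

We now define the spikes. Fix $0<b\le2^{-8}$, let $\kappa=1/(4\sqrt b)$, and let $\e_1,\e_1',\dots,\e_M,\e_M'$ be the standard basis of $\R^{2M}$. For $m\in[M]$ and $\sigma\in\{\pm1\}$, set
\[
\mathcal K(\w,\ell)=\bigcup_{0\le a\le\ell}\big(a\w+(2-a)b\,\B\big),\qquad
\mathcal L_m=\mathcal K(\e_m,\tfrac12),\qquad
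\mathcal S_{m,\sigma}=\mathcal K(\e_m+\sigma\kappa\e_m',\,b).
\]
Each set is the convex hull of its two end balls. Every $\x\in\mathcal S_{m,\sigma}$ satisfies
\begin{equation}\label{eq:short}
\ip{\x}{\e_m}\le3b,\qquad \|\x\|\le3b+\sqrt b/4\le\sqrt b/2 .
\end{equation}
Write $\y_\perp$ for the component of $\y$ orthogonal to $\e_m$ and $\e_m'$. We say that
\begin{align*}
\y\text{ \emph{touches} }m&\quad\text{if}\quad|\ip{\y}{\e_m}|+\kappa|\ip{\y}{\e_m'}|>b\|\y\|,\\
\y\text{ \emph{advances along} }m&\quad\text{if}\quad\ip{\y}{\e_m}-\tfrac14\ge b\|\y-\tfrac14\e_m\|.
\end{align*}

\begin{lem}\label{lem:geo}
Let $\x$ be the projection of $\y$ onto $\mathcal L_m$ or onto $\mathcal S_{m,\sigma}$.
\begin{enumerate}
\item[(i)] $\x_\perp=\tau\y_\perp$ for some $\tau>0$.
\item[(ii)] If $\y$ does not touch $m$, then $\x=\Pi_{2b\B}[\y]$. Any $\y$ touches at most $b^{-3}$ indices.
\item[(iii)] For $\mathcal L_m$: if $\y$ does not advance along $m$, then $\ip{\x}{\e_m}\le\frac14+2b$.
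\item[(iv)] For $\mathcal S_{m,\sigma}$: if $\y$ advances along $m$ and $\sigma\ip{\y}{\e_m'}\ge0$, then $\|\x\|\ge\sqrt b/8$.
\end{enumerate}
\end{lem}
Both spikes taper at the same rate. This prevents the learner from using a large $\y_\perp$ to enter the long spike while avoiding the short one.

\paragraph{Algorithm Design.} Between reads we run lazy gradient descent from an \emph{anchor} $\z$. One read then summarizes the whole block by a single vector, a variant of the gradient mapping \citep{N04}.

\begin{lem}\label{lem:block}
Let $I$ be a block of $B$ consecutive rounds with last round $e$. Fix $\z\in\R^d$ and $\eta>0$, and propose $\y_t=\z-\eta\sum_{\tau\in I,\,\tau<t}\g_\tau$ for $t\in I$. Let $\delta=\mathrm{dist}(\z,\X)$ and $\h=(\z-\x_e)/\eta+\g_e$. Then, for every $\bu\in\X$,
\begin{equation}\label{eq:block}
\sum_{t\in I}\ip{\g_t}{\x_t-\bu}\le\ip{\h}{\z-\bu}-\frac\eta2\|\h\|^2+\frac{\eta B}2-\frac{\delta^2}{2\eta}.
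\end{equation}
Moreover, $\|\x_t-\x_e\|\le\eta B$ and $\|\x_t-\z\|\le\delta+\eta B$ for $t\in I$, and $\eta\|\h\|\le\delta+\eta B$.
\end{lem}

An outer learner chooses the anchors and receives the vectors $\h$. The term $-\frac\eta2\|\h\|^2$ cancels its stability cost, so a block costs $\eta B$ where batching would cost $\eta B^2$. Near the current center, blocks are long and steps are small. Farther away, steps grow and reads become frequent. A scale parameter $\omega$ then enlarges the near region, quickly enough to limit the reads and slowly enough for strong convexity to pay for it.

\section{Read Complexity of Universal Online Convex Optimization}\label{sec:res}

\subsection{Lower Bound for Universal Regret}
\begin{thm}\label{thm:low}
There are absolute constants $c,C>0$ with the following property. Let $\sqrt T\le R\le cT^{2/3}$ and $d\ge CT^2R^2$. Suppose that a randomized learner
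\begin{itemize}
\item has expected regret at most $R$ on every $(R/T)$-strongly convex instance, and
\item makes at most $cT/R$ reads in expectation on every $1$-strongly convex instance.
\end{itemize}
Then its expected regret on some $1$-strongly convex instance is at least $cT/R$. This holds even if a read in round $t$ returns all of $\x_1,\dots,\x_t$.
\end{thm}

A regret bound of $R$ for convex functions implies the first hypothesis. Taking $R=\Theta(\sqrt T)$ gives the last row of Table~\ref{tab}. Rescaling yields a version for two nearby moduli.

\begin{cor}\label{cor}
Let $1\le A\le c^2T^{1/3}$, $\sqrt{A/T}\le\lambda\le1$ and $d\ge CAT^3$. Suppose that a learner has expected regret at most $A/\lambda$ on $\lambda$-strongly convex instances, and less than $c/\lambda$ on $1$-strongly convex instances. Then it makes more than $c\sqrt{T/A}$ reads in expectation on some instance.
\end{cor}

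In particular, take $A=\Theta(\log T)$ and $\lambda=1/\log^2T$. Attaining the usual logarithmic rate for both moduli $\lambda$ and $1$ then requires $\Omega(\sqrt{T/\log T})$ reads.

The next proposition shows that the regret in Theorem~\ref{thm:low} is tight throughout its range, and that knowing the modulus removes the obstacle.

\begin{prop}\label{prop}
(a) For $\sqrt T\le R\le T^{2/3}$, some learner with no reads has regret at most $3R$ on all instances and at most $3T/R$ on $1$-strongly convex instances.

(b) For each $\lambda\in(0,1]$, some randomized learner with at most $1+\log_2T$ reads has expected regret $O(\frac1\lambda\log T)$ on $\lambda$-strongly convex instances.
\end{prop}

\subsection{Efficient Algorithm for Universal Regret}
Algorithm~\ref{alg} runs in epochs of doubling length $n$, each with a center $\bc\in\X$. Its outer learner is follow-the-regularized-leader on $\bc+\B$, with regularizer
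\[
\psi_\omega(\bv)=\sqrt n\,\|\bv\|-\omega\ln\big(1+\|\bv\|/\rho\big),\qquad\rho=\omega/\sqrt n .
\]
This is a rescaling of the function $r-\ln(1+r)$ from the theory of self-concordance \citep{N04}. Its radial derivative at radius $r$ is $\sqrt n\,r/(r+\rho)$. Hence the minimizer of $\ip{\bt}{\bv}+\psi_\omega(\bv)$ over $\B$ is
\begin{equation}\label{eq:v}
\bv(\bt,\omega)=-\min\Big\{1,\frac{\rho\|\bt\|}{(\sqrt n-\|\bt\|)_+}\Big\}\frac{\bt}{\|\bt\|},
\end{equation}
where $\bv(\mathbf 0,\omega)=\mathbf 0$ and the minimum equals $1$ if $\|\bt\|\ge\sqrt n$. We make no attempt to optimize constants, and assume $T\ge540^2$, since the claims are trivial for bounded $T$.

\begin{algorithm}[t]
\caption{Universal OCO with $O(\sqrt T)$ reads}\label{alg}
\begin{algorithmic}[1]
\STATE Set $L=\ln T$, $\omega=540$, $n=540^2$, $\bc=\mathbf 0$
\WHILE{rounds remain}
\STATE Start an epoch consisting of the next $n$ rounds, or of all remaining rounds if fewer; set $\bt=\mathbf 0$
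\WHILE{rounds remain in the epoch}
\STATE Set $\rho=\omega/\sqrt n$, \ $\z=\bc+\bv(\bt,\omega)$, \ $r=\|\z-\bc\|$, \ $s=r+\rho$, \ $\eta=9s^2/\omega$
\STATE Let $I$ be the next $\lfloor\omega/(180s)\rfloor$ rounds, truncated at the end of the epoch
\STATE In each round $t\in I$, propose $\y_t=\z-\eta\sum_{\tau\in I,\,\tau<t}\g_\tau$
\STATE In the last round $e$ of $I$, \textbf{read} $\x_e$ and set $\bt\leftarrow\bt+(\z-\x_e)/\eta+\g_e$
\STATE If $r\ge\rho$ and $I$ was not truncated, set $\omega\leftarrow\omega+s/L+L\omega/\sqrt T$
\ENDWHILE
\STATE Set $\bc$ to the average of the points read in the epoch, weighted by block length; set $n\leftarrow2n$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:up}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg} makes $O(\sqrt T)$ reads. Its regret is $O(\sqrt T)$ for convex functions and $O(\frac1\lambda\log T)$ for $\lambda$-strongly convex functions, simultaneously for all $\lambda\in(0,1]$. The hidden constants are absolute.
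\end{thm}

\begin{rem}
\citet[Theorem~1]{Y24} also guarantee $O(\frac d\alpha\log T)$ regret for $\alpha$-exp-concave functions with $\alpha\in[1/T,1]$. When $d\ge\sqrt T$, our convex bound implies this. In the dimensions covered by Theorem~\ref{thm:low}, $\Theta(\sqrt T)$ reads are therefore necessary and sufficient for their three guarantees together.
\end{rem}

\section{Analysis}\label{sec:ana}

\subsection{Proof of Lemma~\ref{lem:geo}}
Write the set as $\mathcal K(\w,\ell)$ and let $F(a)=\|\y-a\w\|+ba$, a convex function. The distance from $\y$ to the ball with parameter $a$ is $(F(a)-2b)_+$. Thus, for any minimizer $a^*$ of $F$ on $[0,\ell]$, the point $\x$ is the projection of $\y$ onto the ball with parameter $a^*$. This means
\begin{equation}\label{eq:proj}
\x=a^*\w+\tau(\y-a^*\w)\ \text{ for some }\tau\in(0,1],\qquad\|\x-a^*\w\|\le2b .
\end{equation}
Since $\w_\perp=\mathbf 0$, this gives (i).

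For (ii), suppose that $\y\ne\mathbf 0$ does not touch $m$. Then $F(a)\ge\|\y\|-a\ip{\y}{\w}/\|\y\|+ba\ge F(0)$, so we may take $a^*=0$. The same is clear for $\y=\mathbf 0$. By Cauchy--Schwarz, a touched index satisfies $(1+\kappa^2)(\ip{\y}{\e_m}^2+\ip{\y}{\e_m'}^2)>b^2\|\y\|^2$. There are at most $(1+\kappa^2)/b^2\le b^{-3}$ such indices.

In (iii), we have $\y\ne\frac14\e_m$, and the hypothesis says that $F'(\frac14)>0$. Hence $a^*\le\frac14$, and \eqref{eq:proj} gives the claim.

In (iv), we have $b\|\w\|^2=b+\frac1{16}$ and $\|\frac14\e_m-b\w\|\le1$. Therefore
\[
\ip{\y-b\w}{\w}\ge\ip{\y}{\e_m}-b-\tfrac1{16}\ge b\|\y-\tfrac14\e_m\|+\tfrac3{16}-b\ge b\|\y-b\w\| .
\]
Also $\y\ne b\w$, because $\ip{\y}{\e_m}\ge\frac14$. So $F'(b)\le0$, and we may take $a^*=b$. By \eqref{eq:proj}, $\|\x\|\ge\kappa b-2b\ge\sqrt b/8$. \qed

\subsection{Proof of Lemma~\ref{lem:block}}
Let $\Phi(\y)=\frac12\|\y-\bu\|^2-\frac12\mathrm{dist}(\y,\X)^2$. Its gradient $\Pi_\X[\y]-\bu$ is $1$-Lipschitz. Hence, for $t\in I\setminus\{e\}$,
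\[
\eta\ip{\g_t}{\x_t-\bu}\le\Phi(\y_t)-\Phi(\y_{t+1})+\eta^2/2 .
\]
The Pythagorean inequality for projections gives $\Phi(\y_e)\ge\frac12\|\x_e-\bu\|^2$. Since $\x_e-\eta\g_e=\z-\eta\h$, the last round satisfies
\[
\eta\ip{\g_e}{\x_e-\bu}\le\Phi(\y_e)-\tfrac12\|\z-\eta\h-\bu\|^2+\eta^2/2 .
\]
Summing these inequalities and substituting $\Phi(\z)=\frac12\|\z-\bu\|^2-\frac12\delta^2$ yields \eqref{eq:block}. The other claims hold because the first decision is $\Pi_\X[\z]$ and consecutive decisions differ by at most $\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}
We use the following form of Le Cam's two-point bound, proved in Appendix~\ref{app:test}.

\begin{lem}\label{lem:test}
Let $Z_1,\dots,Z_n\in\R^3$ have independent coordinates with density $\cos^2(\pi z/2)$ on $[-1,1]$, and let $\Xi$ be independent of them. Consider the two laws of $(\Xi,O_1,\dots,O_n)$ defined by $O_t=Z_t+\zeta_t(\Xi,O_{<t})$ and by $O_t=Z_t+\zeta_t'(\Xi,O_{<t})$. If $\|\zeta_t-\zeta_t'\|\le\epsilon$ everywhere for all $t$, their total variation distance is at most $\frac\pi2\epsilon\sqrt n$.
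\end{lem}

\subsubsection{The Instances}
Set
\[
\mu=\frac RT,\quad p=2^{-12},\quad n=\Big\lceil\frac{80R}p\Big\rceil,\quad J=\Big\lfloor\frac Tn\Big\rfloor,\quad b=\frac{2^{-16}}n,\quad M=\Big\lceil\frac{10T}{b^3}\Big\rceil .
\]
If $c$ is small enough, the range $\sqrt T\le R\le cT^{2/3}$ implies
\begin{equation}\label{eq:par}
J\ge\frac T{2n},\qquad\frac{cT}R\le\frac J{10},\qquad\mu\le\frac{\sqrt b}2,\qquad Tb\le\frac R4,\qquad Jb\le\frac1{16}.
\end{equation}
We work in $(\R^{2M})^J$, whose dimension is $O(T^2R^2)$. Any further coordinates are zero throughout the domain. Write $\x^j$ for the $j$-th component of $\x$. Stage $j$ is the set of rounds $I_j=\{(j-1)n+1,\dots,jn\}$.

Draw uniform indices $m_j\in[M]$, uniform signs $\sigma_j$, and vectors $Z_t$ as in Lemma~\ref{lem:test}, all independently. When stage $j$ is under discussion, write $\e=\e_{m_j}$ and $\e'=\e'_{m_j}$, and take $\perp$ with respect to $m_j$. For $t\in I_j$, let
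\[
\ell_t(\x)=\Big(\frac{Z_{t,1}}8-p\Big)\ip{\x^j}{\e}+\frac{Z_{t,2}}8\ip{\x^j}{\e'}+\frac{1+Z_{t,3}}8\|\x^j_\perp\| ,
\]
and let $\ell_t=0$ for $t>Jn$. We use the subgradient $\mathbf 0$ for the norm at the origin. Each $\ell_t$ is convex and $\frac38$-Lipschitz.

The random instance $\mathsf S$ has domain $\prod_j\mathcal S_{m_j,\sigma_j}$ and losses $f_t(\x)=\frac12\|\x\|^2+\ell_t(\x)$. For each $j$, the random instance $\mathsf L_j$ differs from $\mathsf S$ in two ways. First, the $j$-th factor of the domain is $\mathcal L_{m_j}$. Second, the summand $\frac12\|\x^j\|^2$ of the loss is replaced by
\[
\tfrac\mu2\|\x^j\|^2+(1-\mu)H(\|\x^j\|)\ \text{ before stage }j,\qquad
\tfrac\mu2\|\x^j\|^2\ \text{ from stage }j\text{ onward}.
\]
Here $H$ is the Huber function, with $H(z)=z^2/2$ for $z\le2b$ and $H(z)=2bz-2b^2$ otherwise. Before stage $j$, the two instances thus have the same gradient at any point with $\|\x^j\|\le2b$.

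By \eqref{eq:short} and \eqref{eq:par}, the short factors together have norm at most $\frac18$. The long factor has diameter at most $\frac12+4b$ and contributes at most $\mu+2b$ to the gradient norm. So Assumptions~\ref{a1} and~\ref{a2} always hold. The instance $\mathsf S$ is $1$-strongly convex and $\mathsf L_j$ is $\mu$-strongly convex. All instances are drawn before play begins, and $Z_t$ has mean zero and is independent of the domain and of $\x_t$.

\subsubsection{Analysis for the Long Spike}
Fix $j$ and let $P_0$ be the law of the interaction on $\mathsf L_j$. For $t\in I_j$, let $A_t$ be the event that $\y_t^j$ advances along $m_j$. Take the comparator $\bu$ with $\bu^j=\e/2$ and all other components zero.

For $t\notin I_j$, we have $f_t(\bu)\le\mu/8+b$, and \eqref{eq:short} gives $\E f_t(\x_t)\ge-3pb$. For $t\in I_j$, we have $\E f_t(\bu)=\mu/8-p/2$. Since $\ip{\x_t^j}{\e}\le\frac12+2b$ always holds, Lemma~\ref{lem:geo}(iii) gives
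\[
\E f_t(\x_t)\ge-p\,\E\ip{\x_t^j}{\e}\ge-p\big(\tfrac12+2b-\tfrac14P_0(A_t^c)\big).
\]
Sum over all rounds and apply the regret hypothesis to obtain $R\ge\frac p4\sum_{t\in I_j}P_0(A_t^c)-T(\mu/8+2b)$. By \eqref{eq:par}, $T(\mu/8+2b)\le R$. Hence
\begin{equation}\label{eq:adv}
\frac1n\sum_{t\in I_j}P_0(A_t^c)\le\frac{8R}{pn}\le\frac1{10}.
\end{equation}

\subsubsection{Indistinguishability}
Keep $j$ fixed. Let $P$ be the law of the interaction on $\mathsf S$, and let $P_\pm$ be this law conditioned on $\sigma_j=\pm1$. An \emph{alarm} occurs when some $\y_t^j$ touches $m_j$ before stage $j$, or when a read is requested during stage $j$.

The \emph{record} consists of the learner's random seed, all indices $m_i$, the signs $\sigma_i$ with $i\ne j$, and all feedback received before the first alarm and up to the end of stage $j$. The record determines whether an alarm occurs. If none does, it also determines all proposals in stage $j$.

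Before stage $j$, the record has the same law under $P_0$, $P_+$ and $P_-$. Indeed, until an alarm, Lemma~\ref{lem:geo}(ii) gives $\x_t^j=\Pi_{2b\B}[\y_t^j]$ under all three laws. The decisions and the gradients therefore agree.

Now let $t\in I_j$. Outside factor $j$, the gradient is the same function of the past record under all three laws. Let $\alpha=1$ under $P_\pm$ and $\alpha=\mu$ under $P_0$. By Lemma~\ref{lem:geo}(i), the $j$-th component of the gradient is
\[
\Big(\frac{O_{t,1}}8-p\Big)\e+\frac{O_{t,2}}8\,\e'+\frac{1+O_{t,3}}8\cdot\frac{(\y_t^j)_\perp}{\|(\y_t^j)_\perp\|},
\]
where the last term is zero if $(\y_t^j)_\perp=\mathbf 0$, and
\[
O_t=Z_t+8\alpha\big(\ip{\x_t^j}{\e},\ \ip{\x_t^j}{\e'},\ \|(\x_t^j)_\perp\|\big).
\]
Under each law, the shift $O_t-Z_t$ is a function of the past record. Its norm is at most $8\alpha\|\x_t^j\|\le4\sqrt b$, by \eqref{eq:short} and \eqref{eq:par}. After an alarm we define the shift to be zero.

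Let $\Xi$ be the record before stage $j$. The full record is one and the same function of $\Xi$ and $(O_t)_{t\in I_j}$ under the three laws. By Lemma~\ref{lem:test}, every event $\mathcal E$ determined by the record satisfies
\begin{equation}\label{eq:tv}
|P_\pm(\mathcal E)-P_0(\mathcal E)|\le4\pi\sqrt{nb}=\frac\pi{64}\le\frac1{20}.
\end{equation}

It remains to bound the probability of an alarm. Consider the run on $\mathsf S$ with the $j$-th factor replaced by $2b\B$. Its proposals before stage $j$ are independent of $m_j$. They agree with those of the true run up to and including the first one that touches $m_j$. By Lemma~\ref{lem:geo}(ii), such a proposal occurs with probability at most $Tb^{-3}/M\le\frac1{10}$.

Let $\pi_j$ be the probability under $P$ of a read in stage $j$, and let $\mathcal N$ be the event of no alarm. Using \eqref{eq:tv}, we get
\begin{equation}\label{eq:alarm}
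P_0(\mathcal N^c)\le\tfrac1{10}+\pi_j+\tfrac1{20}.
\end{equation}

\subsubsection{Analysis for the Short Spikes}
For $t\in I_j$, let $D_t$ be the event that $A_t$ holds and $\sigma_j\ip{\y_t^j}{\e'}\ge0$. By \eqref{eq:tv},
\begin{align*}
P(D_t)&\ge\tfrac12P_+\big(\mathcal N,\,A_t,\,\ip{\y_t^j}{\e'}\ge0\big)+\tfrac12P_-\big(\mathcal N,\,A_t,\,\ip{\y_t^j}{\e'}\le0\big)\\
&\ge\tfrac12\big(1-P_0(A_t^c)-P_0(\mathcal N^c)\big)-\tfrac1{20}.
\end{align*}
The read budget and \eqref{eq:par} give $\sum_j\pi_j\le J/10$. Combining this with \eqref{eq:adv} and \eqref{eq:alarm},
\[
\frac1{Jn}\sum_{t=1}^{Jn}P(D_t)\ge\frac12\Big(1-\frac3{10}-\frac1{20}\Big)-\frac1{20}>\frac14 .
\]
On $\mathsf S$, Lemma~\ref{lem:geo}(iv) and \eqref{eq:short} give $\E f_t(\x_t)\ge\frac b{128}P(D_t)-3pb$ for $t\le Jn$. Later losses are nonnegative, and $f_t(\mathbf 0)=0$ for all $t$. Therefore
\[
\E\,\textsc{Reg}_T\ge Jnb\Big(\frac1{512}-\frac3{4096}\Big)\ge2^{-26}J\ge\frac{cT}R
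\]
for small enough $c$. Some realization of $\mathsf S$ has at least this expected regret. \qed

\subsection{Proof of Corollary~\ref{cor}}
Let $R=\sqrt{AT}$ and $\ell=R/(T\lambda)\le1$. Define a new learner as follows. On the instance $(\X,f_t)$, it runs the given learner on $(\ell\X,\ \ell f_t(\cdot/\ell))$ and divides the proposals by $\ell$. This change of instance preserves gradients, divides moduli by $\ell$, and multiplies regret by $\ell$.

The new learner thus has expected regret at most $A/(\lambda\ell)=R$ on $(R/T)$-strongly convex instances. On $1$-strongly convex instances it has less than $c/(\lambda\ell)=cT/R$. By Theorem~\ref{thm:low}, its expected number of reads exceeds $cT/R=c\sqrt{T/A}$ on some instance. \qed

\subsection{Proof of Theorem~\ref{thm:up}}
Index the epochs by $j\ge0$. Epoch $j$ has nominal length $n_j=540^2\cdot2^j\le2T$ and center $\bc_j\in\X$, and $\bar\omega_j$ denotes the value of $\omega$ at its end. There are $O(L)$ epochs.

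Index the blocks by $k$. A subscript $k$ refers to the values used in block $k$, and $B_k,\delta_k,\h_k$ are as in Lemma~\ref{lem:block}. Call a block \emph{far} if $r_k\ge\rho_k$ and \emph{near} otherwise. Let $\F$ be the set of far blocks that are not truncated. The increment of $\omega$ is $\Delta_k=s_k/L+L\omega_k/\sqrt T$ for $k\in\F$, and $\Delta_k=0$ otherwise.

Initially $\rho=1$. An increment occurs only when $\rho_k\le r_k\le1$, and then $\Delta_k\le\omega_k$. Hence, at all times,
\begin{equation}\label{eq:basic}
\rho\le2,\qquad\omega\le2\sqrt{2T},\qquad s_k\le3,\qquad\eta_kB_k\le s_k/20 .
\end{equation}
In particular $\omega_k/(180s_k)\ge1$, so untruncated blocks have $B_k\ge\omega_k/(360s_k)$. The intervals $[\omega_k,\omega_k+\Delta_k)$ are disjoint, and $w\le2\omega_k$ on the $k$-th one. Thus, for every $A>0$,
\begin{equation}\label{eq:int}
\sum_k\Delta_k\ln_+\frac A{\omega_k}\le\int_0^\infty\ln_+\frac{2A}w\,dw=2A .
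\end{equation}

\subsubsection{Number of Reads}
There is one read per block, and each epoch has at most one truncated block. An untruncated near block has $s_k\le2\rho_k$, so its length is at least $\sqrt{n_j}/720$. Epoch $j$ therefore has at most $720\sqrt{n_j}$ of these, which sums to $O(\sqrt T)$.

Each block in $\F$ multiplies $\omega$ by at least $1+L/\sqrt T$. By \eqref{eq:basic}, $(1+L/\sqrt T)^{|\F|}\le T$, so $|\F|\le2\sqrt T$. In total there are $O(\sqrt T)$ blocks.

\subsubsection{Regret Decomposition}
Fix an epoch with nominal length $n$ and center $\bc$, and let $\Psi(\bt,\omega)=\min_{\bv\in\B}\{\ip{\bt}{\bv}+\psi_\omega(\bv)\}$. Consider one block, drop its index, and write $\bv=\bv(\bt,\omega)$. We claim that
\begin{equation}\label{eq:ftrl}
\Psi(\bt+\h,\omega+\Delta)\ge\Psi(\bt,\omega)+\ip{\h}{\bv}-\frac\eta2\|\h\|^2-\Delta\ln\frac{6s}\rho .
\end{equation}

At a point of norm $a$, the Hessian of $\psi_\omega$ has radial eigenvalue $\omega/(a+\rho)^2$. Its tangential eigenvalue $\omega/(\rho(a+\rho))$ is no smaller. So $\psi_\omega$ is strongly convex with modulus $\omega/(9s^2)=1/\eta$ on the set $\B\cap(\bv+2s\B)$. On this set, adding $\ip{\h}{\cdot}$ to the objective moves the minimizer by at most $\eta\|\h\|$. The new minimum is at least $\Psi(\bt,\omega)+\ip{\h}{\bv}-\frac\eta2\|\h\|^2$.

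Since $\bc\in\X$, we have $\delta\le r$, and Lemma~\ref{lem:block} gives $\eta\|\h\|\le r+s/20<2s$. The restriction to $\bv+2s\B$ is therefore inactive. By convexity, the new minimum equals $\Psi(\bt+\h,\omega)$, and $\|\bv(\bt+\h,\omega)\|\le r+2s$.

Next we increase $\omega$. By \eqref{eq:v} and $\Delta\le\omega$, the point $\bv'=\bv(\bt+\h,\omega+\Delta)$ satisfies $\rho+\|\bv'\|\le\rho+2(r+2s)\le6s$. Since $\partial_w\psi_w(\bv')\ge-\ln(1+\sqrt n\|\bv'\|/w)$, we obtain $\psi_{\omega+\Delta}(\bv')\ge\psi_\omega(\bv')-\Delta\ln(6s/\rho)$. Thus $\Psi(\bt+\h,\omega+\Delta)\ge\Psi(\bt+\h,\omega)-\Delta\ln(6s/\rho)$, which proves \eqref{eq:ftrl}.

Fix $\bu\in\X$. We have $\Psi(\mathbf 0,\omega)=0$. Because $\bu-\bc\in\B$, we also have $\Psi(\bt,\omega)\le\ip{\bt}{\bu-\bc}+\sqrt n\|\bu-\bc\|$. Telescope \eqref{eq:ftrl} within each epoch and substitute into \eqref{eq:block}. Using $1/(2\eta_k)\ge B_k$, which follows from \eqref{eq:basic}, we get
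\begin{equation}\label{eq:master}
\sum_{t=1}^T\ip{\g_t}{\x_t-\bu}\le\sum_j\sqrt{n_j}\,\|\bc_j-\bu\|+\sum_k\eta_kB_k+\Gamma-N .
\end{equation}
Here, with $j$ denoting the epoch of block $k$,
\[
N=\sum_kB_k\delta_k^2,\qquad\Gamma=\sum_{k\in\F}\Delta_k\ln(6q_k),\qquad
q_k=\frac{s_k\sqrt{2T}}{\omega_k}=\frac{s_k}{\rho_k}\sqrt{\frac{2T}{n_j}} .
\]
Both factors in the last expression are at least $1$.

\subsubsection{Analysis for General Convex Functions}
The first sum in \eqref{eq:master} is at most $\sum_j\sqrt{n_j}=O(\sqrt T)$. The second is at most the number of blocks. Finally, $6q_k\le18\sqrt{2T}/\omega_k$, so \eqref{eq:int} gives $\Gamma\le36\sqrt{2T}$. The regret is $O(\sqrt T)$.

\subsubsection{Analysis for Strongly Convex Functions}
Let $U=\sum_t\|\x_t-\bu\|^2$ and $W=\sum_{k\text{ far}}B_kr_k^2$. Write $U_j,W_j,N_j$ for the contributions of epoch $j$ to $U,W,N$. Let $\nu\in(0,1]$ be a parameter of the analysis.

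\paragraph{Step 1: the centers.} By Lemma~\ref{lem:block}, each decision in block $k$ is within $s_k/20$ of the point read in that block. In epoch $j$, far blocks have $s_k\le2r_k$ and near blocks have $s_k\le2\bar\omega_j/\sqrt{n_j}$. Averaging over a complete epoch and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:center}
\sqrt{n_j}\,\|\bc_{j+1}-\bu\|\le Q_j+\frac{\bar\omega_j}{10},\qquad Q_j=\sqrt{U_j}+\frac{\sqrt{W_j}}{10}.
\end{equation}

\paragraph{Step 2: the far anchors.} Let $t$ be a round in a far block $k$ of epoch $j+1$. Then $\bar\omega_j/\sqrt{n_j}\le\sqrt2\rho_k\le\sqrt2r_k$. By Lemma~\ref{lem:block} and \eqref{eq:center},
\[
r_k\le\|\z_k-\x_t\|+\|\x_t-\bu\|+\|\bu-\bc_{j+1}\|\le\delta_k+\|\x_t-\bu\|+\frac{Q_j}{\sqrt{n_j}}+\frac{1+\sqrt2}{10}\,r_k .
\]
The last coefficient is below $\frac14$, so $r_k^2\le6(\delta_k^2+\|\x_t-\bu\|^2+Q_j^2/n_j)$. Summing over at most $2n_j$ rounds,
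\[
W_{j+1}\le6\big(N_{j+1}+U_{j+1}+4U_j+W_j/25\big).
\]
We sum over $j$, use $W_0\le n_0$, and move $\frac6{25}W$ to the left side. This yields
\begin{equation}\label{eq:W}
W\lesssim1+U+N .
\end{equation}

\paragraph{Step 3: the growth of $\omega$.} For $k\in\F$, we have $r_k\ge s_k/2$ and $B_k\ge\omega_k/(360s_k)$. Hence $\sum_{k\in\F}\omega_ks_k\le1440W$.

If $\omega_k\ge1/\nu$, then $s_k\le\nu\omega_ks_k$. The remaining blocks of $\F$ have $s_k\le L\Delta_k$, and their increments sum to at most $2/\nu$. Therefore
\begin{equation}\label{eq:s}
\sum_{k\in\F}s_k\lesssim L/\nu+\nu W .
\end{equation}
To bound $\Gamma$, we treat the two parts of $\Delta_k$ separately. For the part $s_k/L$, we use $\ln(6q_k)\le L$. For the part $L\omega_k/\sqrt T$, we use $\ln(6q_k)\le\tau q_k+\ln(6/\tau)$ with $\tau=\nu\omega_k/L$. Together these give
\[
\Delta_k\ln(6q_k)\le s_k+\sqrt2\,\nu\omega_ks_k+\Delta_k\ln_+\frac{6L}{\nu\omega_k}.
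\]
By \eqref{eq:int} and \eqref{eq:s}, $\Gamma\lesssim L/\nu+\nu W$.

An increment $\Delta_k$ made in epoch $j$ enters at most $1+\log_2(2T/n_j)\lesssim\ln(6q_k)$ of the values $\bar\omega_i$. So $\sum_j\bar\omega_j\lesssim L+\Gamma$, and hence
\begin{equation}\label{eq:om}
\Gamma+\sum_j\bar\omega_j\lesssim L/\nu+\nu W .
\end{equation}

\paragraph{Step 4: combining the bounds.} A near block of epoch $j$ has $\eta_k\le36\rho_k^2/\omega_k\le36\bar\omega_j/n_j$. Treating near blocks, blocks in $\F$, and truncated far blocks in turn, we obtain
\[
\sum_k\eta_kB_k\le36\sum_j\bar\omega_j+\sum_{k\in\F}s_k+O(L)\lesssim L/\nu+\nu W .
\]
By \eqref{eq:center}, \eqref{eq:om} and the inequality $\sqrt a\le1/\nu+\nu a$,
\[
\sum_j\sqrt{n_j}\,\|\bc_j-\bu\|\lesssim1+\sum_j\big(\sqrt{U_j}+\sqrt{W_j}+\bar\omega_j\big)\lesssim L/\nu+\nu(U+W).
\]
Substitute these bounds and \eqref{eq:om} into \eqref{eq:master}, then apply \eqref{eq:W} and strong convexity. For an absolute constant $C_1\ge1$,
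\[
\sum_{t=1}^T\big(f_t(\x_t)-f_t(\bu)\big)\le C_1\Big(\frac L\nu+\nu U+\nu N\Big)-N-\frac\lambda2U .
\]
With $\nu=\lambda/(2C_1)$, the right side is at most $2C_1^2L/\lambda$. \qed

\section{Conclusion and Future Work}\label{sec:con}
A learner that adapts to strong convexity with dimension-free guarantees can ignore all but $\Theta(\sqrt T)$ of its projected points. Below this threshold, keeping the optimal convex rate means that strong convexity gives no improvement in the worst case. A learner that knows the modulus needs only $O(\log T)$ points.

Several questions remain. Our lower bound uses nonsmooth losses and, at $R=\Theta(\sqrt T)$, dimension of order $T^3$. It makes no claim about fixed dimension. Our algorithm does not recover the low-dimensional exp-concave rate or the small-loss bounds of \citet{Y24}. Finally, Proposition~\ref{prop}(b) reads at random times, and we do not know whether a deterministic learner can match it.

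\begin{thebibliography}{99}\small
\bibitem[Aggarwal(2026)]{Ag26} V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
\bibitem[Asgari(2026)]{A26} K. Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190, 2026.
\bibitem[Cutkosky(2020)]{C20} A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. \emph{ICML}, 2020.
\bibitem[Cutkosky and Orabona(2018)]{CO18} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem[Hazan et~al.(2007)]{H07} E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem[Hazan and Kale(2014)]{HK14} E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. \emph{JMLR}, 15, 2014.
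\bibitem[Markgraf et~al.(2025)]{M25} H. Markgraf et al. Safe reinforcement learning using action projection: safeguard the policy or the environment? arXiv:2509.12833, 2025.
\bibitem[Mhammedi et~al.(2019)]{MKE19} Z. Mhammedi, W. M. Koolen, and T. van Erven. Lipschitz adaptivity with multiple learning rates in online learning. \emph{COLT}, 2019.
\bibitem[Nesterov(2004)]{N04} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Nesterov(2009)]{N09} Y. Nesterov. Primal-dual subgradient methods for convex problems. \emph{Mathematical Programming}, 120, 2009.
\bibitem[Sinha(2026)]{S26} M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
\bibitem[Sridharan and Yoo(2024)]{SY24} K. Sridharan and S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033, 2024.
\bibitem[van Erven and Koolen(2016)]{vEK16} T. van Erven and W. M. Koolen. MetaGrad: multiple learning rates in online learning. \emph{NIPS}, 2016.
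\bibitem[Wang et~al.(2019)]{W19} G. Wang, S. Lu, and L. Zhang. Adaptivity and optimality: a universal algorithm for online convex optimization. \emph{UAI}, 2019.
\bibitem[Weibel et~al.(2026)]{WGKT26} J. Weibel, P. Gaillard, W. Koolen, and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
\bibitem[Yang et~al.(2024)]{Y24} W. Yang, Y. Wang, P. Zhao, and L. Zhang. Universal online convex optimization with $1$ projection per round. arXiv preprint, May 2024.
\bibitem[Yang et~al.(2026)]{Y26} W. Yang, M. Schliserman, P. Zhao, T. Koren, and L. Zhang. Revisiting universal online convex optimization. arXiv:2612.49342.
\bibitem[Zhang et~al.(2022)]{Z22} L. Zhang, G. Wang, J. Yi, and T. Yang. A simple yet universal strategy for online convex optimization. \emph{ICML}, 2022.
\bibitem[Zinkevich(2003)]{Z03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
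\end{thebibliography}

\appendix
\section{Supporting Results}

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}
We may assume $\frac\pi2\epsilon\sqrt n<1$. Let $\phi(z)=\cos(\pi z/2)$ on $[-1,1]$ and $\phi=0$ elsewhere. This function is Lipschitz, with $\int(\phi')^2=\pi^2/4$. Hence $\int(\phi(z-a)-\phi(z))^2\,dz\le\pi^2a^2/4$.

So the Hellinger affinity between the density $\phi^2$ and its shift by $a$ is at least $1-\pi^2a^2/8$. Multiplying over the three coordinates, the two conditional laws of $O_t$ given any past have affinity at least $1-\pi^2\epsilon^2/8$. Integrating out $O_n,\dots,O_1$ in turn shows that the joint laws have affinity $\mathsf a\ge1-n\pi^2\epsilon^2/8$. By Cauchy--Schwarz, their total variation distance is at most $\sqrt{1-\mathsf a^2}\le\sqrt{2(1-\mathsf a)}\le\frac\pi2\epsilon\sqrt n$. \qed

\subsection{Proof of Proposition~\ref{prop}}
(a) We use dual averaging \citep{N09}. Let $\gamma_t=R(t/T)^{2/3}$ and $\bt_t=\sum_{\tau\le t}\g_\tau$, and propose $\y_t=-\bt_{t-1}/\gamma_t$. Then $\x_t$ minimizes $\ip{\bt_{t-1}}{\x}+\frac{\gamma_t}2\|\x\|^2$ over $\X$. Let $\Psi_t=\min_{\x\in\X}\{\ip{\bt_t}{\x}+\frac{\gamma_t}2\|\x\|^2\}$, so that $\Psi_0=0$. Strong convexity of this objective gives
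\[
\Psi_t\ge\Psi_{t-1}+\frac{\gamma_t-\gamma_{t-1}}2\|\x_t\|^2+\ip{\g_t}{\x_t}-\frac1{2\gamma_t}.
\]
Sum over $t$, bound $\Psi_T$ by the value at $\bu\in\X$, and use $\frac12(\|\bu\|^2-\|\x_t\|^2)\le\|\x_t-\bu\|$. This yields
\[
\sum_t\ip{\g_t}{\x_t-\bu}\le\frac{3T}{2R}+\sum_t(\gamma_t-\gamma_{t-1})\|\x_t-\bu\|\le3R .
\]
For $1$-strongly convex losses, subtract $\frac12\sum_t\|\x_t-\bu\|^2$ from the middle expression. Since $\gamma_t-\gamma_{t-1}\le RT^{-2/3}t^{-1/3}$, the regret is at most
\[
\frac{3T}{2R}+\frac12\sum_t(\gamma_t-\gamma_{t-1})^2\le\frac{3T}{2R}+\frac{3R^2}{2T}\le\frac{3T}R .
\]

(b) We use the epoch schedule of \citet{HK14}, with a sampled decision in place of the epoch average. Epoch $j\ge0$ has $n_j=2^j$ rounds, and the last epoch may be shorter. It uses the proposals of Lemma~\ref{lem:block} with anchor $\bc_j$ and step size $4/(\lambda n_j)$. We set $\bc_0=\mathbf 0$, and $\bc_{j+1}$ is the decision read in a uniformly random round of epoch $j$.

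Maximizing the right side of \eqref{eq:block} over $\h$ bounds the linearized regret of epoch $j$ by $\frac{\lambda n_j}8\|\bc_j-\bu\|^2+\frac2\lambda$. For a complete epoch $j$, let $\bar\x_j$ be its mean decision. With sums over that epoch, define
\[
U_j=\sum_t\|\x_t-\bu\|^2,\qquad\xi_j=n_j\|\bc_{j+1}-\bar\x_j\|^2-\sum_t\|\x_t-\bar\x_j\|^2 .
\]
Then
\[
\frac{\lambda n_{j+1}}8\|\bc_{j+1}-\bu\|^2\le\frac{\lambda n_j}2\big(\|\bar\x_j-\bu\|^2+\|\bc_{j+1}-\bar\x_j\|^2\big)=\frac\lambda2(U_j+\xi_j).
\]
Strong convexity cancels the terms $\frac\lambda2U_j$. Each $\xi_j$ is free of $\bu$, and it has mean zero because the read time is independent of the decisions in epoch $j$. The expected regret is therefore at most $\frac\lambda8+\frac2\lambda(1+\log_2T)$. \qed

\end{document}
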